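# Recovering Densities on $\mathbb R^d$ by EM under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric expectation-maximisation (EM), also known as the Richardson–Lucy iteration, learns a distribution from corrupted observations. Its fit to the observations is known to converge. Whether the iterates converge strongly to the clean density has remained open for Gaussian noise on $\mathbb R^d$. We prove that they do, in Kullback–Leibler divergence, for densities with finite variance and entropy whose tails meet two regularity conditions. The density need not be smooth, and neither it nor the initialisation needs bounded support. The result covers all log-concave densities, their rough perturbations, and heavy-tailed families. We also prove convergence for data missing completely at random on arbitrary spaces, without identifiability.

## 1. Introduction

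Tab. 1 compares the standard normal density $\varphi$ with $\varphi(x)(1+\sin nx)$, before and after standard normal noise is added. The two densities stay far apart, while their noisy versions soon become indistinguishable. An algorithm can therefore fit noisy data almost perfectly and still return a wrong density.

| $n$ | $L^1$ distance before noise | $L^1$ distance after noise |
|---|---|---|
| 2 | 0.64 | 0.23 |
| 4 | 0.64 | 0.012 |
| 8 | 0.64 | $7\times10^{-8}$ |

*Table 1: Gaussian noise hides oscillations.*

This gap affects the iteration of Richardson (1972) and Lucy (1974), a nonparametric instance of EM that is now used to train diffusion models on corrupted data (Rozet et al., 2024; Lu et al., 2025; Hosseintabar et al., 2025). On finite spaces its iterates converge (Csiszár and Tusnády, 1984). Less is known about the continuous version of Vardi and Lee (1993). The fit converges at rate $1/t$ (Aubin-Frankowski et al., 2022), which under Gaussian noise gives weak convergence of the iterates (see Lu et al., 2025). Resmerita et al. (2007) study weak convergence for kernels bounded above and below on compact domains, and Pouchol and Verdier (2020) study cluster points for finitely many detectors. Weak convergence does not exclude the oscillations of Tab. 1.

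The divergence from the true density to the iterates is known to decrease, and the question is whether its limit is zero. Chae et al. (2017) state that uniqueness of the solution gives strong convergence, but their argument shows only that the limit exists. Monotonicity is not enough even for projections in Hilbert space (Hundal, 2004). Hosseintabar et al. (2025) prove that the limit is zero under a reverse data-processing inequality, which perturbations like those of Tab. 1 rule out for Gaussian noise. Siahkoohi and Alemohammad (2026) prove convergence in the linear–Gaussian case, where all iterates are Gaussian.

We prove that the limit is zero for a large nonparametric class of densities on $\mathbb R^d$. The obstacle is the tails, where the ratio of the true to the fitted density is unbounded. We remove their influence with a slowly expanding weight that is negative far from the origin. We know of no earlier result of this kind.

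Sect. 2 recalls the algorithm. Sect. 3 treats missing data, where part of the argument suffices. Sect. 4 contains the main result, Sect. 5 gives examples, and Sect. 6 concludes. All proofs are in the appendix.

## 2. Nonparametric EM

A variable $X\sim\mu$ is observed through a known channel with output $Y$. Write $K\mu$ for the law of $Y$, and $K^*w(x):=\mathbb E[w(Y)\mid X=x]$. Alg. 1 repeatedly replaces the current prior by its average posterior.

> **Algorithm 1.** Given $\nu:=K\mu$ and an initialisation $\mu_0$, repeat for $t=0,1,\ldots$
> 1. $w_t\leftarrow d\nu/d(K\mu_t)$
> 2. $r_t\leftarrow K^*w_t$
> 3. $\mu_{t+1}\leftarrow r_t\,\mu_t$

Let $q$ and $q_t$ be densities of $\nu$ and $K\mu_t$ with respect to a common measure, so $w_t=q/q_t$. The latent and observed errors are
$$D_t:=\mathrm{KL}(\mu\|\mu_t),\qquad \delta_t:=\mathrm{KL}(q\|q_t).$$
If $D_0<\infty$, the following inequalities are classical (Csiszár and Tusnády, 1984; Chae et al., 2017):
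$$D_{t+1}\le D_t-\delta_t,\qquad \delta_{t+1}\le\delta_t.\tag{1}$$
Hence $\sum_t\delta_t\le D_0$ and $t\delta_t\to0$.

We split each ratio into a bounded part and an excess:
$$\bar w_t:=\min(w_t,2),\qquad v_t:=w_t-\bar w_t,\qquad \bar r_t:=K^*\bar w_t.$$

## 3. Convergence without Noise

Let $c_1,\ldots,c_J$ be measurable maps on an arbitrary measurable space. We observe $Y=(j,c_j(X))$, where $j$ is drawn independently of $X$ with probability $\alpha_j\ge\alpha>0$. Coordinate projections give data missing completely at random, and Alg. 1 is then the imputation scheme of Kholkin et al. (2026). There may be no complete records, so $\mu$ need not be identifiable.

**Theorem 1.** *If $D_0<\infty$, then $\mu_t$ converges in total variation to some $\mu_\infty$ with $K\mu_\infty=\nu$. Moreover, for a universal constant $C$ and every $T\ge0$,*
$$\mathrm{KL}(\mu_\infty\|\mu_T)\le \frac C\alpha\sum_{t\ge T}\delta_t .$$

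The proof integrates $\sum_{T\le t<N}\log r_t$ against the later iterate $\mu_N$, as Hanke et al. (1995) do in Hilbert space for the Landweber iteration. The bounded parts contribute $O(\delta_t)$ each. The excess can be truncated, because a point $x$ produces each of its possible observations with probability at least $\alpha$. This last step fails for Gaussian noise, where a rare observation acts on every $x$.

## 4. Convergence under Gaussian Noise

Now $Y=X+Z$ in $\mathbb R^d$, with $Z$ independent of $X$ and having the standard normal density $\varphi$. Both $K$ and $K^*$ are convolution with $\varphi$, and we write $K$ for either. Let $p$ and $p_t$ be the Lebesgue densities of $\mu$ and $\mu_t$.

### 4.1 The Main Result

For a unit vector $u$, let $S_u(s):=-\partial_s\log q(su)$ be the rate at which $q$ decays along the ray. We make four assumptions.

- **(A1)** $p_0>0$, and $\log p_0+L|x|^2/2$ is convex for some $L\ge1$.
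- **(A2)** $\int|x|^2p<\infty$ and $\int p\log p<\infty$.
- **(A3)** The score $\nabla\log q$ is $\Lambda$-Lipschitz for some $\Lambda$.
- **(A4)** There are $\kappa\in(0,1)$ and $s_0$ such that, for all $u$ and $s\ge s_0$, either $S_u(s)\le(1-\kappa)s$, or $S_u(\rho)\ge\kappa s$ for all $\rho\ge s$.

(A1) holds for any nondegenerate Gaussian or Student initialisation, and for $p_0=q$. (A3) and (A4) concern the noisy density only. (A4) says that a tail which has decayed almost as fast as the noise does not later become flat.

**Theorem 2.** *Under (A1)–(A4), $\mathrm{KL}(p\|p_t)\downarrow0$. In particular, $p_t\to p$ in $L^1(\mathbb R^d)$.*

The entropy condition is necessary for the first conclusion, because each $p_t$ is bounded (Lemma 4).

The theorem also applies to $Y=AX+Z$ for any matrix $A$. There $r_t$ depends on $x$ only through $Ax$. So the law of $AX$ follows Alg. 1 on the range of $A$, and the law of $X$ given $AX$ stays at its initial value. If the assumptions hold for $AX$, the iterates converge in total variation.

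With an i.i.d. sample $Y_1,\ldots,Y_n$, let $\hat p_t$ be the iterates obtained by averaging the posteriors over the sample.

**Corollary 3.** *Under (A1)–(A4), $\mathbb E\|\hat p_{t_n}-p\|_1\to0$ for a deterministic sequence $t_n\to\infty$ that does not depend on $p$.*

Our sequence $t_n$ grows extremely slowly, and we claim no rate.

### 4.2 A Weight That Changes Sign

Constants $C,c>0$ may now depend on $d$, $p$ and $p_0$, but on time only when subscripted. For $t\ge t_0$, with $t_0$ large enough, define
$$s_t:=\sqrt{\frac{\log t}{4d+4}},\qquad R_t:=\frac{\kappa s_t}5,\qquad k_t(x):=3\big(1-e^{-|x|^2/R_t^2}\big)^2,\qquad g_t:=1-k_t.$$
The weight $g_t$ lies in $[-2,1]$, increases with $t$, and tends to one locally uniformly. It is negative for $|x|\ge R_t$, so the excess there only lowers $g_t\log r_t$ and can be dropped from an upper bound. Smooth minorants are used similarly in the work of Beurling and Selberg (see Vaaler, 1985).

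We need four lemmas, all under (A1)–(A4). Put $L_t:=\frac d2\log(L+t)$ and $\varepsilon_t:=\delta_t+t^{-2}$, so that $\sum_t\varepsilon_t<\infty$.

**Lemma 4.**

*(a) $\log p_t$ is continuous, and $-C_t(1+|x|^2)\le\log p_t\le L_t$.*

*(b) $|x|^2$ is uniformly integrable under $\{p_t\}_{t\ge1}$, and $\int fp_t\to\int fp$ for every continuous $f$ of at most quadratic growth.*

*(c) For $N\ge t\ge t_0$, we have $q/2\le q_N\le2q$ on $\{|y|\le s_t+1\}$.*

The next lemma says that multiplying by a slow oscillation changes the observed error only by a constant factor. It is related to the regret inequalities of Jiang and Zhang (2009). Here no logarithmic loss is affordable, since we know only that $\delta_t$ is summable.

**Lemma 5.** *Let $f$ be any density, $m:=Kf+q$ and $h:=(Kf-q)^2/m$. For all $\omega\ge1$ and $\xi\in\mathbb R^d$,*
$$\int\frac{\big|K\big(e^{i\langle\xi,\cdot\rangle}(f-p)\big)\big|^2}{m}\le Ce^{C\omega|\xi|}\Big(\int h+e^{-\omega^2/4}\Big).$$

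As a consequence, the weighted bounded parts telescope up to a summable error.

**Lemma 6.** *Let $T\ge t\ge t_0$, $\gamma\in\{g_T,k_T\}$, and $f\in\{p\}\cup\{p_N:N\ge t\}$. Then*
$$\Big|\int f\gamma(\bar r_t-1)-\int\gamma(p_{t+1}-p_t)\Big|\le C\varepsilon_t.$$

It remains to control the excess where the weight is positive.

**Lemma 7.** *For $N\ge t\ge t_0$, we have $\int_{|x|\le R_t}p_N\,Kv_t\le C\delta_t$.*

## 5. Examples

**Proposition 8.** *(A3) and (A4) hold in each of the following cases.*

*(i) $p\propto e^{-U-W}$, where $U$ is convex, possibly taking the value $+\infty$, and $W$ is measurable with $|W(x)-W(x')|\le C(1+|x-x'|)$.*

*(ii) $p$ has bounded support, or is the convolution of a log-concave density with a distribution of bounded support.*

*(iii) $p=e^{-U}$ with $-\lambda I\preceq\nabla^2U\preceq CI$ for some $\lambda<1$.*

By (i), Thm. 2 applies to every log-concave density and to Student densities of finite variance. It still applies after these are multiplied by any measurable function bounded between two positive constants, and renormalised. Case (ii) includes finite Gaussian mixtures with a common covariance.

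## 6. Conclusions

We have shown that unmodified nonparametric EM recovers a density on $\mathbb R^d$ from its Gaussian blur in Kullback–Leibler divergence, without smoothness or bounded support. We do not know whether (A3) and (A4) can be removed. For instance, Gaussian mixtures with unequal covariances can violate (A3) when $d\ge2$. Rates, and channels that combine noise with missing coordinates, are left for future work.

## Proofs

**Preliminaries.** Let $\psi(z):=z-1-\log z$. For $a\ge0$ and $b>0$, put $w=a/b$ and $\bar w=\min(w,2)$. Each of
$$\frac{(a-b)^2}{a+b},\quad a(\bar w-1)^2,\quad a\psi(\bar w),\quad a(|\log w|-\log2)_+,\quad (a+b)\mathbf 1_{\{|\log w|\ge\log2\}}\tag{2}$$
is at most a universal constant times $a\log w-a+b$. Indeed, each ratio depends on $w$ only and stays bounded as $w\to0,1,\infty$. So with $(a,b)=(q,q_t)$, each quantity in Eq. (2) has integral at most $C\delta_t$.

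Splitting according to whether $q_N\le2q$ gives, for any function $V\ge0$ and number $b>0$,
$$\int q_N\min(V,b)\le2\int qV+Cb\,\delta_N.\tag{3}$$
Since $|\bar w_t-1|\le1$, Eqs. (1)–(3) give
$$\int(q+q_N)(\bar w_t-1)^2\le C\delta_t\qquad(N\ge t).\tag{4}$$

**Proof of Thm. 1.** Fix $T<N$. With sums over $T\le t<N$, set
$$F:=\sum_t\log r_t,\qquad G:=\sum_t(\bar r_t-1),\qquad V:=\sum_t\big(\log(w_t/2)\big)_+.$$
Where $r_t(x)>0$, the ratio $r_t(x)/\bar r_t(x)$ is at most $\max_j\max\{1,w_t(j,c_j(x))/2\}$. Also $\log\bar r_t\le\bar r_t-1$. Hence $F(x)\le G(x)+\sum_jV(j,c_j(x))$. As $G\ge-N$,
$$\min(F,N)\le G+\sum_j\min\{V(j,c_j(x)),2N\}.$$
Because $\int q_t\bar w_t\le1$,
$$\int(\bar r_t-1)\,d\mu_N\le\int\big[(q_N-q)+(q-q_t)\big](\bar w_t-1)\le C\delta_t,$$
by Cauchy–Schwarz and Eqs. (2) and (4). Eq. (2) also gives $\int qV\le C\sum_t\delta_t$. Using Eq. (3),
$$\int\min(F,N)\,d\mu_N\le\int G\,d\mu_N+\frac1\alpha\int q_N\min(V,2N)\le\frac C\alpha\Big(\sum_{t\ge T}\delta_t+N\delta_N\Big).\tag{5}$$

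Now $e^F=d\mu_N/d\mu_T$ and $z\ge2-2e^{-z/2}$. So the left side of Eq. (5) is at least $\int(\sqrt{d\mu_N}-\sqrt{d\mu_T})^2-2e^{-N/2}$. The iterates are thus Cauchy in Hellinger distance, and converge in total variation. The limit satisfies $K\mu_\infty=\nu$ because $\delta_t\to0$.

Finally, $e^F\min(F,N)\ge-1/e$. Fatou's lemma with respect to $\mu_T$, along a subsequence on which $e^F$ converges almost everywhere, turns Eq. (5) into the stated bound. ∎

**Proof of Lemma 4.** (a) For $w\ge0$, the function $\log Kw+|x|^2/2$ is the logarithm of a Laplace transform, and so is convex. As $p_t>0$ and $\int p_tr_t=1$, the function $r_t$ is finite almost everywhere, hence everywhere by convexity. By induction, $\log p_t+(L+t)|x|^2/2$ is finite and convex. This gives continuity and the lower bound. It also gives, for each $x$, a vector $\zeta$ with
$$p_t(x+z)\ge p_t(x)\,e^{\langle\zeta,z\rangle-(L+t)|z|^2/2}.$$
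Integrating over $z$ yields $p_t(x)\le(L+t)^{d/2}$.

(b) The joint density $p_t(x)\varphi(y-x)w_t(y)$ has marginals $p_{t+1}$ and $q$. Its divergence from $p_t(x)\varphi(y-x)$ is $\delta_t$. Under it, the law of $Z':=Y-X$ therefore has divergence at most $\delta_t$ from $\varphi$. With $f_b(z):=\frac14|z|^2\mathbf 1_{\{|z|>b\}}$, the entropy inequality gives
$$\mathbb Ef_b(Z')\le\delta_t+\log\int e^{f_b}\varphi.$$
The last term is finite and vanishes as $b\to\infty$. As $\delta_t\to0$, the variables $|Z'|^2$ are uniformly integrable, and so are $|X|^2\le2|Y|^2+2|Z'|^2$. Since $q_t\to q$ in $L^1$, characteristic functions show that $p_t\to p$ weakly. The claim follows.

(c) The function $q_N-q$ is $C$-Lipschitz, and its $L^1$ norm is at most $Ct^{-1/2}$ by Pinsker's inequality. Hence $\|q_N-q\|_\infty\le Ct^{-1/(2d+2)}$. On the stated ball, $q(y)\ge ce^{-|y|^2}\ge ct^{-1/(4d+4)}e^{-2s_t}$, which is of larger order. ∎

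**Proof of Lemma 5.** The case $\xi=0$ is trivial. Write $\xi=\theta u$ with $\theta>0$ and $|u|=1$. Put $q':=Kf$, and let $\Gamma(y)$ be the integrand on the left. The function $\Delta:=q'-q$ is entire, and completing the square gives
$$\Gamma(y)=e^{-\theta^2}\frac{|\Delta(y+i\theta u)|^2}{m(y)},\qquad |\Delta(y+i\eta u)|\le e^{\eta^2/2}m(y)\quad(\eta\in\mathbb R).\tag{6}$$
In particular $\Gamma\le m$. Let $\zeta(y):=\partial_u\log q(y)=-\mathbb E[\langle u,Z\rangle\mid Y=y]$.

Where $q'\ge2q$, we have $\Gamma\le m\le9h$. Where $q'<2q$ and $|\zeta|>\omega$, we have $\Gamma\le3q$. This second set has $q$-mass at most $\sqrt2e^{-\omega^2/4}$, since $\mathbb Ee^{\zeta(Y)^2/4}\le\sqrt2$ by Jensen's inequality.

Fix any remaining $y$. Let $\rho\in(0,\omega]$ be maximal such that $q'\le2q$ on $\{y+su:|s|\le\rho\}$. Set $\Omega:=4(\Lambda+2)\omega$, and let $P_\theta(s):=\theta/(\pi(s^2+\theta^2))$ be the Poisson kernel. We claim that
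$$\Gamma(y)\le9e^{2\Omega\theta}\Big(\int P_\theta(s)h(y+su)\,ds+q(y)e^{-\Omega\rho/4}\Big).\tag{7}$$
If $\theta\ge\rho$, this follows from $\Gamma\le3q$. Otherwise write $\zeta=\zeta(y)$, put $\beta:=\Omega/(4\rho)$, and consider
$$\Phi(z):=q(y)^{-1/2}\,\Delta(y+zu)\exp\big(-\zeta z/2-\beta z^2+i\Omega z\big)$$
on the upper half-disc of radius $\rho$. By (A3),
$$|\log q(y+su)-\log q(y)-\zeta s|\le\Lambda s^2/2.\tag{8}$$

On the diameter, $m\le3q$ and $2\beta\ge\Lambda/2$, so $|\Phi(s)|^2\le3h(y+su)$.

On the arc, write $z=s+i\eta$. The real part of $-\beta z^2+i\Omega z$ is $-\beta\rho^2+2\beta\eta^2-\Omega\eta\le-\Omega\rho/4$. By Eqs. (6) and (8),
$$|\Phi(z)|^2\le9q(y)\,e^{\zeta s+\Lambda s^2+\eta^2-\Omega\rho/2}\le9q(y)e^{-\Omega\rho/4}.$$

The function $|\Phi|^2$ is subharmonic. By the maximum principle, it is bounded by the last constant plus the half-plane Poisson extension of $3h(y+su)$. Since $|\Phi(i\theta)|^2\ge e^{-2\Omega\theta}\Gamma(y)$, Eq. (7) follows.

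It remains to bound the last term of Eq. (7). If $\rho=\omega$, it is at most $q(y)e^{-\omega^2}$. If $\rho<\omega$, then $q'(y^*)=2q(y^*)$ at one of the points $y^*=y\pm\rho u$. Consider the two segments of the line that start at $y^*$ and have length $\ell:=1/(10(1+2\Lambda)\omega)$.

On both segments $|\partial_u\log q|\le(1+2\Lambda)\omega$, so $q$ is within a factor $e^{0.1}$ of $q(y^*)$. On at least one, $q'\ge q'(y^*)e^{-\ell^2/2}$, because $\partial_u^2\log q'\ge-1$. On that segment $q'\ge3q/2$, and thus $h\ge cq(y^*)$. Eq. (8) gives $q(y^*)\ge q(y)e^{-(\Lambda+1)\omega\rho}$. Therefore
$$\int\omega e^{-\omega|s|}h(y+su)\,ds\ge ce^{-\omega\rho}q(y^*)\ge c\,q(y)e^{-\Omega\rho/4}.$$

Insert these bounds in Eq. (7) and integrate over $y$. The kernels $P_\theta$ and $\omega e^{-\omega|s|}$ have masses one and two, which gives the lemma. ∎

**Proof of Lemma 6.** The function $\gamma$ is a fixed linear combination of $e^{-j|x|^2/R_T^2}$ for $j=0,1,2$. Each of these equals $\mathbb Ee^{i\langle\xi,x\rangle}$ with $\xi\sim N(0,2jI/R_T^2)$. Take $\omega=\sqrt{8\log t}$. Then $\omega/R_T\le C$, so $\mathbb Ee^{C\omega|\xi|}$ is bounded. Lemma 5, Jensen's inequality and Eq. (2) give
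$$\int\frac{K(\gamma(p_N-p))^2}{q+q_N}\le C\varepsilon_t\qquad(N\ge t).$$
By Cauchy–Schwarz and Eq. (4),
$$\Big|\int(p_N-p)\gamma(\bar r_t-1)\Big|=\Big|\int K(\gamma(p_N-p))\,(\bar w_t-1)\Big|\le C\varepsilon_t.$$
So it suffices to treat $f=p_t$. In that case the difference in the statement equals $-\int\gamma p_tKv_t$. Its modulus is at most $3\int q_tv_t\le3\int_{\{w_t>2\}}q\le C\delta_t$. ∎

**Proof of Lemma 7.** Write $s=s_t$ and $R=R_t$. Put $\tilde q:=K(p_N\mathbf 1_{\{|x|\le R\}})\le q_N$ and $\Theta:=(\log(\tilde q/(4q_t)))_+$. The integral in the statement is
$$\int\tilde q\,v_t\le4\int_{\{w_t>2\}}q+4\int_{\{\Theta>0\}}qe^\Theta.$$
The set $\{\Theta>0\}$ lies in $\{q_N>2q\}\cup\{w_t>2\}$, which has $q$-mass at most $C\delta_t$. By polar coordinates, it is enough to prove on each ray $\{\rho u:\rho\ge0\}$ that
$$\int_{\{\Theta>0\}}e^\Theta Q\,d\rho\le2\int_{\{\Theta>0\}}Q\,d\rho,\qquad Q(\rho):=\rho^{d-1}q(\rho u).\tag{9}$$

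Let $\Psi(\rho):=\log q(\rho u)+\rho^2/2$, and define $\Psi_t$ and $\tilde\Psi$ in the same way from $q_t$ and $\tilde q$. These functions are convex, and their derivatives are posterior means of $\langle u,X\rangle$. In particular $\tilde\Psi'\le R$. By Lemma 4(c), $\Theta=0$ and $|\Psi_t-\Psi|\le\log2$ on $[0,s+1]$.

Suppose the first alternative of (A4) holds, that is, $\Psi'(s)\ge\kappa s=5R$. For $\rho\ge s+1$,
$$\Psi_t'(\rho)\ge\Psi_t(s+1)-\Psi_t(s)\ge5R-\log4\ge R.$$
So $\tilde q/q_t$ is nonincreasing beyond $s+1$, and $\Theta$ vanishes on the whole ray.

Suppose the second alternative holds. On $[s,\infty)$ we have $Q'/Q\le-5R+(d-1)/s\le-4R$. We also have $\Psi_t'\ge\Psi_t(1)-\Psi_t(0)\ge-C\ge-R$, so $\Theta'\le2R\,\mathbf 1_{\{\Theta>0\}}$ almost everywhere. Hence
$$\big[(e^\Theta-1)Q\big]'\le2R\,(2-e^\Theta)\,Q\,\mathbf 1_{\{\Theta>0\}}.$$
The function in brackets vanishes at $s$ and is nonnegative. Integrating from $s$ and letting the upper limit grow gives Eq. (9). ∎

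**Proof of Thm. 2.** Since $g_T+k_T=1$,
$$D_T=\Big(\int p\log p-\int p\,g_T\log p_T\Big)-\int p\,k_T\log p_T.\tag{10}$$
Steps 1–3 bound the bracket, and Step 4 bounds the last term. In Steps 1–3 we fix $t_0\le T<N$, and unmarked sums run over $T\le t<N$.

*Step 1: a pointwise inequality.* We have the identity
$$g_N\log p_N-g_T\log p_T=\sum_tg_t\log r_t+\sum_t(k_t-k_{t+1})\log p_{t+1}.$$
Use $\log p_t\le L_t$, $k_t\ge k_{t+1}$ and $(g_N)_-\le k_N$, and sum by parts. This gives
$$(g_N)_+\log p_N-g_T\log p_T\le\sum_tg_t\log r_t+k_TL_{T+1}+\sum_{T<t<N}k_t(L_{t+1}-L_t).$$
Here $k_t\le C\min(1,|x|^4/\log^2t)$ and $L_{t+1}-L_t\le d/(2t)$. So the last two terms are at most
$$C\min\Big(\log T,\frac{|x|^4}{\log T}\Big)+C\int_{\log T}^\infty\min\Big(1,\frac{|x|^4}{\tau^2}\Big)d\tau\le B_T(x):=C'\min\Big(|x|^2,\frac{|x|^4}{\log T}\Big).$$
Thus $E:=(g_N)_+\log p_N-g_T\log p_T-B_T$ satisfies $E\le\sum_tg_t\log r_t$.

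Let $a_t:=(\log(1/(4\bar r_t)))_+$. As $0<\bar r_t\le2$, we have $\psi(\bar r_t)\le2(\bar r_t-1)^2+a_t$. Where $g_t\ge0$, use $\log r_t\le\bar r_t-1+Kv_t$. Where $g_t<0$, use
$$\log r_t\ge\log\bar r_t=\bar r_t-1-\psi(\bar r_t).\tag{11}$$
We obtain $E\le M+2H$, where
$$M:=\sum_t\Big[g_t(\bar r_t-1)+\mathbf 1_{\{|x|\le R_t\}}Kv_t+4(\bar r_t-1)^2\Big],\qquad H:=\sum_ta_t.$$

Clearly $M\ge-2N$. By Lemma 4(a), $-g_T\log p_T$ is bounded above, since $g_T$ is positive only on a bounded set. So $E\le L_N+C_T\le N$ for large $N$. For such $N$,
$$E\le M+3\min(H,N).\tag{12}$$

*Step 2: integration against $p_N$.* Note that
$$\int g_t(p_{t+1}-p_t)=\int k_t(p_t-p_{t+1})\le\int k_tp_t-\int k_{t+1}p_{t+1}.$$
Apply Lemma 6 to the first term of $M$, and Lemma 7 to the second. For the third, use $(\bar r_t-1)^2\le K[(\bar w_t-1)^2]$ and Eq. (4). This gives
$$\int p_NM\le C\sum_{t\ge T}\varepsilon_t+\int k_Tp_T.\tag{13}$$

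To handle $H$, put $V:=\sum_t(\log(1/(2w_t)))_+$ and fix $x$. By Markov's inequality, the event $\{\bar w_t(x+Z)\le2\bar r_t(x)\}$ has probability at least $1/2$. Let $\Sigma$ be the sum of the $a_t(x)$ over those $t$ for which this event occurs. Then
$$\Sigma\le V(x+Z),\qquad0\le\Sigma\le H(x),\qquad\mathbb E\Sigma\ge H(x)/2.$$
If $H(x)>0$, concavity gives $\min(\Sigma,N)\ge\Sigma\min(H(x),N)/H(x)$. Taking expectations, $\min(H,N)\le2K[\min(V,N)]$. By Eqs. (2) and (3),
$$\int p_N\min(H,N)\le2\int q_N\min(V,N)\le C\sum_{t\ge T}\delta_t+CN\delta_N.\tag{14}$$

*Step 3: the limit in $N$.* Let $\sigma=e^f\varphi$ with $f$ bounded and continuous. Multiply $p_N\log p_N\ge p_N\log\sigma+p_N-\sigma$ by $(g_N)_+$ and integrate. Lemma 4(b) gives
$$\liminf_N\int(g_N)_+\,p_N\log p_N\ge\int p\log\sigma+1-\int\sigma.$$
By the variational formula for $\mathrm{KL}(p\|\varphi)$, the supremum of the right side over $f$ is $\int p\log p$. Lemma 4(b) also applies to $g_T\log p_T$ and to $B_T$. As $N\delta_N\to0$, Eqs. (12)–(14) yield
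$$\int p\log p-\int p\,g_T\log p_T\le C\sum_{t\ge T}\varepsilon_t+\int k_Tp_T+\int pB_T.$$
The three terms vanish as $T\to\infty$, by summability, tightness and dominated convergence respectively.

*Step 4: the tails.* Fix $t_1\ge t_0$ and let $T>t_1$. By convexity of $\psi$ and Eq. (2), $\int p\,\psi(\bar r_t)\le\int q\,\psi(\bar w_t)\le C\delta_t$. For $t_1\le t<T$, Eq. (11) and Lemma 6 then give
$$\int p\,k_T\log r_t\ge\int k_T(p_{t+1}-p_t)-C\varepsilon_t.$$
Summing over these $t$,
$$\int p\,k_T\log p_T\ge\int p\,k_T\log p_{t_1}-\int k_Tp_{t_1}-C\sum_{t\ge t_1}\varepsilon_t.$$
The two integrals on the right vanish as $T\to\infty$, by dominated convergence. Letting $t_1\to\infty$ afterwards gives $\liminf_T\int p\,k_T\log p_T\ge0$.

Eq. (10) now gives $\limsup_TD_T\le0$. Monotonicity follows from Eq. (1), and $L^1$ convergence from Pinsker's inequality. ∎

**Proof of Cor. 3.** Let $e_t:=\mathbb E\|\hat p_t-p_t\|_1$ and $\eta\in(0,1)$. We have $q_t\le1$ and $-\int q\log q_t=\delta_t-\int q\log q\le C$. So $\Pr(q_t(Y)<\eta)\le C/\log(1/\eta)$.

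If $q_t(y)\ge\eta$, the posteriors given $y$ under $\hat p_t$ and $p_t$ differ by at most $2\|\hat p_t-p_t\|_1/\eta$ in $L^1$. The posterior under $p_t$ is also pointwise at most $p_t/\eta$, which bounds the variance of its sample average. Hence
$$e_{t+1}\le\frac{2e_t+n^{-1/2}}\eta+\frac C{\log(1/\eta)}.$$
Put $z_t:=1/(e_t+n^{-1/2})$, so $z_0=\sqrt n$. Taking $\eta=z_t^{-1/2}$ gives $z_{t+1}\ge\log\log z_t$ whenever $z_t$ exceeds a constant. Let $t_n:=\lfloor\frac13\log^*n\rfloor$, where $\log^*$ is the iterated logarithm. Then $z_{t_n}\to\infty$, and Thm. 2 completes the proof. ∎

**Proof of Prop. 8.** We have $\nabla\log q(y)=\mathbb E[X\mid y]-y$ and $\nabla^2\log q(y)=\mathrm{Cov}(X\mid y)-I$. So (A3) holds when the posterior covariance is bounded. If the score is within a constant of the gradient of a concave function, then $S_u(\rho)\ge S_u(s)-C$ for $\rho\ge s$, and (A4) holds with $\kappa=1/3$.

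We also use that a $b$-strongly log-concave law is sub-Gaussian about its mean, with variance proxy $1/b$ (Bakry et al., 2014).

(i) The function $q^\circ:=Ke^{-U}$ is log-concave by Prékopa's theorem. The law proportional to $e^{-U(x)}\varphi(y-x)$ is 1-strongly log-concave, with mean $\bar x=y+\nabla\log q^\circ(y)$. The true posterior reweights it by $e^{W(\bar x)-W(x)}$, which lies between $e^{\pm C(1+|x-\bar x|)}$. Hence $\mathbb E[|X-\bar x|^2\mid y]\le C$ uniformly in $y$, and both criteria apply.

(ii) Here $q(y)$ is an average of $q^\circ(y-z)$ over a bounded set of $z$, with $-I\preceq\nabla^2\log q^\circ\preceq0$. Its score is an average of the vectors $\nabla\log q^\circ(y-z)$, all within a constant of $\nabla\log q^\circ(y)$. The Hessian of $\log q$ is an average of the matrices $\nabla^2\log q^\circ(y-z)$ plus the covariance of those vectors, and so is bounded.

(iii) The posterior is $(1-\lambda)$-strongly log-concave, which gives (A3). Since $p\ge ce^{-C|x|^2}$, the convex function $\Psi(s)=\log q(su)+s^2/2$ is at least $c's^2-C$, while $\Psi(0)\le0$. Thus $s-S_u(s)=\Psi'(s)\ge c's/2$ for large $s$, which is the first alternative of (A4). ∎

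## References

- P.-C. Aubin-Frankowski, A. Korba and F. Léger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. *NeurIPS*, 2022.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- M. Chae, R. Martin and S. G. Walker. Applications of an algorithm for solving Fredholm equations of the first kind. arXiv:1709.02695, 2017.
- I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1, 1984.
- M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 72, 1995.
- D. Hosseintabar, F. Chen, G. Daras, A. Torralba and C. Daskalakis. DiffEM: learning from corrupted data with diffusion models via expectation maximization. arXiv:2510.12691, 2025.
- H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57, 2004.
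- W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37, 2009.
- S. Kholkin, K. Sokolov, D. Baranchuk, E. Burnaev and A. Korotin. Impute-EM: native mixed-state diffusion models for heterogeneous data imputation. arXiv:2609.15284, 2026.
- H. Lu, Q. Wu and Y. Yu. Stochastic forward-backward deconvolution: training diffusion models with finite noisy datasets. *ICML*, 2025.
- L. B. Lucy. An iterative technique for the rectification of observed distributions. *Astron. J.*, 79, 1974.
- C. Pouchol and O. Verdier. The ML-EM algorithm in continuum: sparse measure solutions. *Inverse Problems*, 36, 2020.
- E. Resmerita, H. W. Engl and A. N. Iusem. The expectation-maximization algorithm for ill-posed integral equations: a convergence analysis. *Inverse Problems*, 23, 2007.
- W. H. Richardson. Bayesian-based iterative method of image restoration. *J. Opt. Soc. Am.*, 62, 1972.
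- F. Rozet, G. Andry, F. Lanusse and G. Louppe. Learning diffusion priors from observations by expectation maximization. *NeurIPS*, 2024.
- A. Siahkoohi and S. Alemohammad. Priors learned from legacy reconstructions inherit undetectable overconfidence. arXiv:2607.21721, 2026.
- J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12, 1985.
- Y. Vardi and D. Lee. From image deblurring to optimal investments: maximum likelihood solutions for positive linear inverse problems. *J. R. Stat. Soc. B*, 55, 1993.
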